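\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nc}[1]{\|#1\|_{\circ}}
\newcommand{\nl}[1]{\|#1\|_{\Lambda_n^{-1}}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{Offline RL via Gaussian Value Descent:\\ Inherent Bellman Error at a Linear Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
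\maketitle

\begin{abstract}
We consider offline Reinforcement Learning in discounted Markov Decision Processes (MDPs) with $d$-dimensional features, where the data need only cover the expected feature vector of a comparator policy. Neu and Okolo gave an efficient method for this problem in linear MDPs. We assume only that the inherent Bellman error is at most $\eps$. The best guarantee known in this model, due to Golowich and Moitra, degrades as $\sqrt{\eps}$, and they asked whether a linear rate is possible when the comparator is optimal. We show that it is. Our algorithm runs gradient descent on a Gaussian distribution over value parameters and stops in polynomial time. With $n$ transitions, effective horizon $H$, and an optimal policy of unknown coverage ratio $C$, its suboptimality is $\wt O\bigl(C(H\sqrt{d/n}+d\sqrt H\,\eps)\bigr)$. This bound uses linear optimization over the feature set, and the dependence on $\eps$ stays linear without it. A lower bound shows that the term $Cd\eps$ is necessary. In linear MDPs, the result improves the bound of Neu and Okolo from quadratic to linear in $C$ and from $d$ to $\sqrt d$, up to logarithmic factors.
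\end{abstract}

\section{Introduction}\label{sec:intro}
In offline Reinforcement Learning (RL), a policy has to be learned from a fixed log of transitions. Such a log seldom covers the whole environment, so the natural goal is to compete with the policies that it does cover. With linear function approximation, a particularly weak notion of coverage is available: it is enough that the data be aligned with one vector, the expected feature vector of the comparator \citep{zanette2021provable}. We write $C$ for the corresponding coverage ratio. Building on \citet{gabbianelli2024} and \citet{hong2024}, \citet{neu2024} designed the algorithm FOGAS for discounted linear MDPs and bounded its error by $\wt O(C^2Hd/\sqrt n)$. They asked whether linear scaling in $C$ is possible without knowing $C$, and whether the guarantee extends to more general models such as that of \citet{zanette2020learning}.

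That model asks only that Bellman optimality backups of linear functions be linear up to an error $\eps$, called the \emph{inherent Bellman error}. Its cost is linear in $\eps$ under full coverage \citep{munos2008} and in online learning \citep{zanette2020learning}. Partial coverage is harder. For episodic problems, \citet{golowich2024} obtained the error $C\cdot\mathrm{poly}(d,H)(\sqrt\eps+1/\sqrt n)$ and proved that $\sqrt\eps$ cannot be avoided against arbitrary comparators. The comparator in their lower bound is suboptimal, and they left open whether the square root persists when the data cover an optimal policy.

We answer these three questions with one algorithm. Let $\Delta(\pi)$ be the suboptimality of $\pi$. For a chosen $\eta\in(0,1]$, the output $\wh\pi$ satisfies
\begin{equation}\label{eq:intro}
\Delta(\wh\pi)\le(1+\eta)\,\Delta(\pi^*)+\wt O\Bigl(C(\pi^*)\Bigl(H\sqrt{\tfrac dn}+\tfrac{d\sqrt H\,\eps}{\eta}\Bigr)\Bigr)\qquad\text{for all }\pi^*,
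\end{equation}
given linear optimization over the feature set. Theorem~\ref{thm:main} also covers a version that reads features only at the logged states. For optimal $\pi^*$, the first term vanishes and the rate is linear in $\eps$. Theorem~\ref{thm:lower} shows that the last term has the right dependence on $d$, $C$, $\eps$ and $\eta$.

Like FOGAS, our method starts from the Lagrangian of the linear program for optimal control, but it eliminates the feature occupancies and descends in the value parameters. These parameters are Gaussian, and their covariance is learned along with their mean. The objective is not convex, and we only need an approximate stationary point. Stationarity in the covariance implies that the effect of the Bellman error can be cancelled by a small \emph{relative} change of the action probabilities. Suboptimality is the expectation of a nonnegative quantity, so such a change alters it by a factor close to one. This produces the factor $1+\eta$ in~\eqref{eq:intro} in place of an additive $\sqrt\eps$.

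\paragraph{Notation.} We write $\|u\|_M=\sqrt{u^\top Mu}$, $e_z$ for a coordinate vector, $s_{\min}$ for the smallest singular value, and $\clip_t$ for truncation to $[-t,t]$. Signed measures and functions on finite sets are treated as vectors. The symbol $O$ hides universal constants, and $\wt O$ also hides logarithmic factors.

\section{Preliminaries}\label{sec:prelim}
The MDP has a finite state space $\mathcal X$, a set $\mathcal A$ of $A$ actions, rewards $r\in[0,1]^{\mathcal X\times\mathcal A}$, transition matrix $P$, discount factor $\gamma\in(0,1)$ and initial state $x_0$. Let $H=1/(1-\gamma)$. For signed measures $\mu$ on $\mathcal X\times\mathcal A$ and $\nu$ on $\mathcal X$, and a stationary policy $\pi$, define
\[
\nu[\mu]=(1-\gamma)e_{x_0}+\gamma P^\top\mu,\qquad(\pi\circ\nu)(x,a)=\pi(a|x)\nu(x).
\]
The occupancy measure $\mu^\pi$ solves the flow equation $\mu=\pi\circ\nu[\mu]$. The normalized return is $\rho(\pi)=\ip{\mu^\pi}{r}\in[0,1]$. We set $\rho_{\max}=\max_\pi\rho(\pi)$ and $\Delta(\pi)=\rho_{\max}-\rho(\pi)$. The value functions $v^\pi$ and $q^\pi=r+\gamma Pv^\pi$ take values in $[0,H]$.

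A known feature map $\varphi:\mathcal X\times\mathcal A\to\R^d$ satisfies $\|\varphi(x,a)\|_2\le R$ with $R\ge1$, and $\Phi$ is the matrix with these rows. For $w,\theta\in\R^d$, let $\pi_w$ be greedy with respect to $\Phi w$, breaking ties in a fixed order, and let
\[
v_w(x)=\max_a\ip{\varphi(x,a)}{w},\qquad v_{\theta,w}(x)=\ip{\varphi(x,\pi_w(x))}{\theta}.
\]
For almost every $w$ we have $v_{\theta,w}(x)=\ip{\theta}{\nabla_wv_w(x)}$. We also write $\dist(f)=\min_u\|f-\Phi u\|_\infty$.

\begin{definition}[Inherent Bellman error]
The inherent Bellman error is at most $\eps$ if $\dist(r+\gamma Pv_w)\le\eps$ whenever $\|\Phi w\|_\infty\le H$.
\end{definition}
Taking $w=0$, and then using the triangle inequality and positive homogeneity, we get
\begin{equation}\label{eq:ibe}
\dist(r)\le\eps,\qquad\dist(\gamma Pv_w)\le2\eps\|\Phi w\|_\infty/H\quad\text{for all }w\in\R^d.
\end{equation}

\begin{assumption}\label{ass}
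For known $B\ge1$ and $\eps\ge0$, one of the following holds.
\begin{itemize}
\item[(a)] The inherent Bellman error is at most $\eps$, and $\|w\|_2\le B\|\Phi w\|_\infty$ for all $w$.
\item[(b)] We have $\eps=0$, $r=\Phi\omega$ and $P=\Phi\Psi$, where $\|\omega\|_2\le B$ and $\|\Psi v\|_2\le B\|v\|_\infty$ for all $v$.
\end{itemize}
\end{assumption}
Case (a) is our main subject. Its norm condition is a normalization: by John's theorem, any full-rank feature map has $R=1$ and $B=\sqrt d$ in suitable coordinates. Case (b) with $B=\sqrt d$ is the linear MDP \citep{jin2020} as normalized by \citet{neu2024}. It has zero inherent Bellman error, and we list it so that their setting is included exactly.

The learner sees transitions $(X_i,A_i,r(X_i,A_i),X_i')$ for $i=1,\dots,n$, with $n\ge3$. The pair $(X_i,A_i)$ may depend arbitrarily on earlier transitions. Given those and $(X_i,A_i)$, the state $X_i'$ has law $P(\cdot|X_i,A_i)$. With $\varphi_i=\varphi(X_i,A_i)$ and $\beta>0$, define the covariance matrix, the feature occupancy and the coverage ratio by
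\[
\Lambda_n=\beta I+\frac1n\sum_{i=1}^n\varphi_i\varphi_i^\top,\qquad\lambda^\pi=\Phi^\top\mu^\pi,\qquad C(\pi)=\max\{1,\nl{\lambda^\pi}\}.
\]

The algorithm measures value parameters in the norm
\[
\nc w=\frac1H\max\Bigl\{\max_{x\in\mathcal S,\,a\in\mathcal A}|\ip{\varphi(x,a)}{w}|,\ \frac{\|w\|_2}{B}\Bigr\},
\]
and we allow two choices of $\mathcal S$. Under \emph{sampled access}, $\mathcal S$ consists of $x_0$ and the states $X_i,X_i'$, and we set $\kappa=RB$. This is the access that FOGAS uses. Under \emph{oracle access}, the learner can maximize linear functions over the rows of $\Phi$, and we set $\mathcal S=\mathcal X$ and $\kappa=1$. In both cases $\|\Phi w\|_\infty\le\kappa H\nc w$ and $\nc w\le R\|w\|_2/H$.

\section{Gaussian value descent for offline RL with low inherent Bellman error}\label{sec:alg}
A candidate feature occupancy $\lambda\in\R^d$ induces the signed empirical measures
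\[
\wh\mu_\lambda=\frac1n\sum_i\ip{\varphi_i}{\Lambda_n^{-1}\lambda}\,e_{(X_i,A_i)},\qquad
\wh\nu_\lambda=(1-\gamma)e_{x_0}+\frac\gamma n\sum_i\ip{\varphi_i}{\Lambda_n^{-1}\lambda}\,e_{X_i'}.
\]
They give a least-squares estimate of the Lagrangian, evaluated at the greedy value function:
\[
\wh f(\lambda;w)=\ip{\wh\mu_\lambda}{r-\Phi w}+\ip{\wh\nu_\lambda}{v_w}.
\]
Fix an accuracy parameter $\alpha>0$. A \emph{level} is a number $c\in\{1,2,4,\dots\}$ with $6c\alpha\le1$, which serves as a guess of the coverage ratio. At level $c$ we use the temperature $\tau=c\alpha/d$ and the penalty $h(w)=M(\nc w-2)_+$, where $M=8cH$. For $m\in\R^d$ and invertible $L\in\R^{d\times d}$, let $W=m+LZ$ with $Z\sim\mathcal N(0,I)$. Unless stated otherwise, $\E$ integrates over $Z$ only. The objective is
\begin{align}
G_c(m,L)&=\max_{\nl\lambda\le c}\Bigl\{\E\bigl[\wh f(\lambda;W)+h(W)\bigr]-\frac{\alpha}{2c}\nl\lambda^2\Bigr\},\label{eq:G}\\
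F_c(m,L)&=G_c(m,L)-\tau\log|\det L|.\nonumber
\end{align}
The maximizer $\wh\lambda$ is explicit. Indeed, $\wh f(\lambda;w)=(1-\gamma)v_w(x_0)+\ip{\Lambda_n^{-1/2}\lambda}{b(w)}$, where
\[
b(w)=\Lambda_n^{-1/2}\,\frac1n\sum_i\varphi_i\bigl(r(X_i,A_i)+\gamma v_w(X_i')-\ip{\varphi_i}{w}\bigr),
\]
so $\Lambda_n^{-1/2}\wh\lambda$ is the Euclidean projection of $(c/\alpha)\E b(W)$ onto the ball of radius $c$. Write $\wh\mu=\wh\mu_{\wh\lambda}$, $\wh\nu=\wh\nu_{\wh\lambda}$ and
\[
N(w)=\ip{\wh\nu}{v_w}-\ip{\wh\mu}{\Phi w}+h(w).
\]
By Danskin's theorem,
\begin{equation}\label{eq:grad}
\nabla_mF_c=\E\nabla N(W),\qquad\nabla_LF_c=\E\bigl[\nabla N(W)Z^\top\bigr]-\tau L^{-\top}.
\end{equation}
The pair $(m,L)$ defines the stationary policy $\pi_{m,L}(a|x)=\PP(\pi_W(x)=a)$, which draws a fresh $W$ at every step and acts greedily. Algorithm~\ref{alg} descends on $F_c$ at each level and then selects a level. Pairs $(m,L)$ carry the entrywise Euclidean norm. The step size and the number of Monte Carlo draws are set in Appendix~\ref{app:opt}.

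\begin{algorithm}[t]
\caption{Gaussian Value Descent (GVD)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} the dataset, $\alpha$, $\beta$, step size $t$. Set $\xi=\alpha/(BH)$ and $s_0=\alpha/(20dR)$.
\FOR{each level $c$}
\STATE $(m,L)\leftarrow(0,s_0I)$
\LOOP
\STATE Compute a Monte Carlo estimate $\wh g$ of $\nabla F_c(m,L)$ from~\eqref{eq:grad}, to accuracy $\xi/4$
\STATE If $\|\wh g\|_2\le3\xi/4$, exit the loop. Otherwise set $(m,L)\leftarrow(m,L)-t\wh g$
\ENDLOOP
\STATE Set $\wh\pi_c=\pi_{m,L}$ and compute an estimate $\wh G_c$ of $G_c(m,L)$, to accuracy $\alpha$
\ENDFOR
\STATE \textbf{return} $\wh\pi=\wh\pi_{\wh c}$, where $\wh c$ maximizes $\wh G_c-17c\alpha$ (any policy if there is no level)
\end{algorithmic}
\end{algorithm}

Our main result is the following oracle inequality.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\delta\in(0,1)$, $\eta\in(0,1]$ and $\beta>0$. With $\ell=\log\bigl(ndRBH(1+1/\beta)/\delta\bigr)$ and a sufficiently large universal constant $K_0$, set
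\[
\sigma_n=K_0H\Bigl(\ell\sqrt{\frac{d+\kappa^2\min\{d,\log2A\}}{n}}+\kappa B\sqrt\beta\Bigr),\qquad
\alpha=\sigma_n+\frac{900\,\kappa d\sqrt{H\log^3n}}{\eta}\,\eps.
\]
With probability at least $1-\delta$, GVD stops after $\mathrm{poly}(n,d,A,R,B,\log(1/\delta))$ arithmetic operations, Gaussian draws and feature or oracle queries, and simultaneously for all policies $\pi^*$,
\[
\Delta(\wh\pi)\le(1+\eta)\,\Delta(\pi^*)+200\,C(\pi^*)\,\alpha.
\]
\end{theorem}

With oracle access and $\beta=1/(nB^2)$, this is~\eqref{eq:intro}. In particular, for an optimal $\pi^*$ and $\eta=1$,
\[
\rho(\pi^*)-\rho(\wh\pi)=\wt O\Bigl(C(\pi^*)\bigl(H\sqrt{d/n}+d\sqrt H\,\eps\bigr)\Bigr).
\]
With sampled access, the term in $\eps$ is multiplied by $RB$ and remains linear.

When $\eps=0$, the algorithm does not depend on $\eta$, so we may let $\eta\to0$. Consider the setting of Theorem~3.1 of \citet{neu2024}: case (b), $B=\sqrt d$, sampled access and constant $R$. Their choice of $\beta$ satisfies $\beta\le\log(1/\delta)/(2dn\log A)$. For this same $\beta$, and thus the same coverage ratio, we obtain for every $\pi^*$
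\[
\rho(\pi^*)-\rho(\wh\pi)=\wt O\Bigl(C(\pi^*)H\sqrt{\frac{d\min\{d,\log2A\}}{n}}\Bigr)
\quad\text{in place of}\quad\wt O\Bigl(C(\pi^*)^2H\sqrt{\frac{d^2}{n}}\Bigr).
\]

The next result, proved in Appendix~\ref{app:lower}, shows that no amount of data removes the term in $\eps$.

\begin{theorem}\label{thm:lower}
Let $\gamma=1/2$, $d\ge6$, $C\ge2$, $\eps>0$ and $\Gamma\in[0,1]$, and let $n$ be a multiple of $3$. There is a finite family of MDPs with common features, rewards and sampled pairs $(X_i,A_i)$ that has the following properties. Each member satisfies Assumption~\ref{ass}(a) with $R=1$ and $B=\sqrt d$, and has a policy $\pi^*$ with $\Delta(\pi^*)\le\Gamma$ and $C(\pi^*)\le C$ for all $\beta>0$. For every algorithm, some member satisfies
\[
\E\bigl[\rho(\pi^*)-\rho(\wh\pi)\bigr]\ge\frac1{256}\min\Bigl\{1,\ \max\bigl\{dC\eps,\sqrt{\Gamma dC\eps}\bigr\}\Bigr\},
\]
where the expectation is over the data and the algorithm.
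\end{theorem}

The case $\Gamma=0$ shows that the cost $dC\eps$ is necessary for optimal comparators. The theorem also shows that the factor $1/\eta$ is necessary. If $dC\eps\le\eta^2$, the choice $\Gamma=dC\eps/(512\eta)^2$ forces any guarantee of the form $\E\Delta(\wh\pi)\le(1+\eta)\Delta(\pi^*)+b_0$ to have $b_0\ge dC\eps/(512^2\eta)$.

\section{Analysis}\label{sec:analysis}
To prove Theorem~\ref{thm:main}, we compare the value $G_c$ at a stationary point with two returns. It is nearly as large as the return of any policy with coverage ratio at most $c$. It is also nearly attained by a policy whose action probabilities are close in ratio to those of $\wh\pi_c$. The lemmas of this section are proved in Appendix~\ref{app:proofs}.

If there is no level, then $\alpha>1/6$ and the theorem is trivial, so we assume that one exists. We use throughout that $\alpha\ge\sigma_n\ge H\sqrt{d/n}$, that $\alpha\ge\kappa BH\sqrt\beta$, and that $\alpha\ge4\kappa\eps$. By Lemma~\ref{lem:proj}, $\|\wh\mu_\lambda\|_1\le c$ and $\|\wh\nu_\lambda\|_1\le c$ whenever $\nl\lambda\le c$. Hence $N-h$ is $2cH$-Lipschitz and $N$ is $10cH$-Lipschitz with respect to $\nc\cdot$.

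\subsection{Stationary points}
Call $(m,L)$ \emph{stationary} at level $c$ if $\|\nabla F_c(m,L)\|_2\le\xi$ and $s_{\min}(L)\ge s_0$.

\begin{lemma}\label{lem:opt}
For every dataset, the following holds with probability at least $1-\delta/2$. GVD stops within the time stated in Theorem~\ref{thm:main}, and at every level it ends at a stationary pair with $|\wh G_c-G_c|\le\alpha$.
\end{lemma}

Positive homogeneity of $v_w$ turns stationarity into a bound on the value of the objective.

\begin{lemma}\label{lem:euler}
Let $(m,L)$ be stationary at level $c$, and let $p=\PP(\nc W>2)$. Then $\E\nc W\le3$, $\E\nc W^2\le36$, and
$G_c\le\ip{\wh\mu}{r}-2Mp+7c\alpha$.
\end{lemma}

\subsection{Bounding the estimation error}
Sampling noise enters through the seminorm
\[
S(v)=\Bigl\|\frac1n\sum_i\varphi_i\bigl(v(X_i')-(Pv)(X_i,A_i)\bigr)\Bigr\|_{\Lambda_n^{-1}}.
\]
Indeed, the Cauchy--Schwarz inequality gives
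\begin{equation}\label{eq:noise}
|\ip{\wh\nu_\lambda-\nu[\wh\mu_\lambda]}{v}|\le\nl\lambda\,S(v).
\end{equation}
Let $\Theta=\{\theta:\|\Phi\theta\|_\infty\le H,\ \|\theta\|_2\le BH\}$ and $Y(w)=\sup_{\theta\in\Theta}S(v_{\theta,w})$.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$ over the data, both of the following hold.
\begin{itemize}
\item[(i)] $S(v_w)\le\sigma_n\nc w$ for all $w$.
\item[(ii)] $\E Y(W)\le\sigma_n$ for all $(m,L)$ with $s_{\min}(L)\ge s_0$ and $\E\nc W\le3$.
\end{itemize}
\end{lemma}

We work on this event from now on. The first of our two comparisons is a form of weak duality.

\begin{lemma}\label{lem:comp}
If $(m,L)$ is stationary at level $c$ and $C(\pi^*)\le c$, then $G_c\ge\rho(\pi^*)-29c\alpha$.
\end{lemma}

\subsection{Tilting the policy}
The second comparison is the main step. The Bellman error controls $Pv_w$, whereas the behavior of a greedy policy depends on the gradient of $Pv_w$ in $w$. A small error in the former can be a large error in the latter, so $\wh\mu$ may describe $\pi_{m,L}$ poorly. We show that it describes a slightly reweighted policy well. That policy depends on the unknown $P$ and is used only in the analysis. Let $\chi=\eta/(6\sqrt H\log n)$, and call $\wt\pi$ a \emph{tilt} of $\pi$ if $|\wt\pi(a|x)-\pi(a|x)|\le\chi\,\pi(a|x)$ for all $x,a$.

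\begin{lemma}\label{lem:tilt}
If $(m,L)$ is stationary at level $c$, then $\pi_{m,L}$ has a tilt $\wt\pi$ with $\rho(\wt\pi)\ge G_c-14c\alpha$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
If $\wt\pi$ is a tilt of $\pi$, then $\Delta(\pi)\le(1+\eta)\Delta(\wt\pi)+2H/n$.
\end{lemma}

\subsection{The proof of Theorem~\ref{thm:main}}
The events of Lemmas~\ref{lem:opt} and~\ref{lem:conc} hold together with probability at least $1-\delta$. Write $G_c$ for the value at the final pair of level $c$. Since $H/n\le\alpha$, Lemmas~\ref{lem:tilt} and~\ref{lem:transfer} give
\[
\Delta(\wh\pi)\le(1+\eta)\bigl(\rho_{\max}-G_{\wh c}+16\wh c\alpha\bigr).
\]
Fix $\pi^*$, and let $c$ be the power of two with $C(\pi^*)\le c<2C(\pi^*)$. If $c$ is not a level, then $12C(\pi^*)\alpha>1$ and there is nothing to prove. Otherwise, the selection rule and Lemma~\ref{lem:comp} give
\[
G_{\wh c}-16\wh c\alpha\ \ge\ \wh G_{\wh c}-17\wh c\alpha\ \ge\ \wh G_c-17c\alpha\ \ge\ G_c-18c\alpha\ \ge\ \rho(\pi^*)-47c\alpha.
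\]
Therefore $\Delta(\wh\pi)\le(1+\eta)(\Delta(\pi^*)+47c\alpha)\le(1+\eta)\Delta(\pi^*)+188\,C(\pi^*)\alpha$.\hfill\qed

\section{Discussion}\label{sec:discussion}
We close with the context and the limitations of these results.

\paragraph{Relation with previous work.}
The least-squares estimate of the Lagrangian comes from \citet{hong2024} and \citet{neu2024}, who build on the formulation of \citet{gabbianelli2024}. The closest work in our model is \citet{golowich2024}. From it we take greedy policies with Gaussian parameters, and the observation that their expected features are gradients of smoothed value functions. That paper uses a fixed isotropic covariance and balances two additive errors, which yields $\sqrt\eps$. The learned covariance and the multiplicative comparison of Lemmas~\ref{lem:tilt} and~\ref{lem:transfer} are, to our knowledge, new in this problem. The second family in the proof of Theorem~\ref{thm:lower} is a high-dimensional version of their idea of shifting near-ties between actions.

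Pessimistic actor-critic methods \citep{zanette2021provable,xie2021} tolerate misspecification of a different condition, namely closedness under the evaluation operators of the actor's policies. For softmax actors, this condition can fail even when $\eps=0$ \citep{golowich2024}. The episodic bound of \citet{zanette2021provable} is already linear in the coverage ratio, and \citet{powell2025} develop an actor-critic method for average rewards. For online learning with $\eps=0$, an efficient algorithm was recently given by \citet{fan2026}.

Several of our tools originate outside RL. The function $F_c$ has the form of a Gaussian variational objective \citep{opper2009}, whose smoothness away from singular $L$ was studied by \citet{domke2020}. Lemma~\ref{lem:transfer} uses the martingale argument behind advanced composition in differential privacy \citep{dwork2010}. The proof of Lemma~\ref{lem:conc}(i) adapts the PAC-Bayesian margin argument of \citet{langford2002}.

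\paragraph{Episodic problems.}
\citet{golowich2024} posed their question for a finite horizon $T\ge2$, and that case reduces to ours. Append the stage $k$ to the state, place its features in the $k$th block of $\R^{dT}$, and end in an absorbing state with zero features and reward. Take $\gamma=1-1/T$ and multiply the reward of stage $k$ by $\gamma^{T-k}$. Every discounted return is then $\gamma^{T-1}\ge1/e$ times the episodic one. The inherent Bellman error grows by a factor $O(T)$ at most, and $\nl{\lambda^\pi}$ is at most the sum of the stagewise coverage ratios. Theorem~\ref{thm:main} with sampled access thus gives the error $C\cdot\mathrm{poly}(d,T,R,B)\cdot\wt O(\eps+1/\sqrt n)$ against an optimal policy.

\paragraph{Computational and statistical efficiency.}
The running time does not depend on the number of states. It is, however, a polynomial of much higher degree than the $n^2$ of FOGAS, and we have not optimized it. Our upper and lower bounds on the cost of $\eps$ match up to logarithms for constant $\gamma$ and oracle access. We have not shown that the factor $\sqrt H$ is needed, nor the factor $RB$ under sampled access. The lower bound uses $2^{\Theta(d)}$ actions, so a better dependence on $d$ may be possible for small action sets.

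\paragraph{Data coverage assumptions.}
We use the coverage ratio of \citet{neu2024} without change. No bound on it is needed, and the data may be collected adaptively. An upper bound on $\eps$ is needed. Linearity of the value class matters: for general classes, realizability, completeness and coverage of an optimal policy do not suffice for sample-efficient learning \citep{liu2026}.

\paragraph{Possible extensions.}
It would be useful to know how much of Theorem~\ref{thm:main} survives when $\eps$ is unknown. Average-reward MDPs would require a replacement for Lemma~\ref{lem:transfer}, whose proof truncates trajectories at the effective horizon.

\newpage
\appendix
\section*{Appendix}

\section{Missing proofs of Section~\ref{sec:alg}}\label{app:lower}
We prove Theorem~\ref{thm:lower} by describing a template and then filling it in two ways. Symbols introduced here are local to this section.

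\subsection{A common template}
The template uses a finite set $\mathcal Y$, vectors $\psi(y,a)\in\R^{d-3}$ and a number $p\in(0,1]$. An \emph{instance} consists of a distribution $Q$ on $\mathcal Y$, a vector $\vartheta$ with $|\ip{\psi(y,a)}{\vartheta}|\le1$ for all $y,a$, and a policy $\pi^*$. We require that neither $\psi_\circ=\E_{y\sim Q,\,a\sim\pi^*}\psi(y,a)$ nor $\ip{\psi_\circ}{\vartheta}$ depend on the instance. Let $\bar Q$ be the average of $Q$ over the instances.

The states are $x_0,x_1,x_+,x_-,y_\circ$ and the elements of $\mathcal Y$. Actions matter only in $\mathcal Y$. Put $\psi(y_\circ,a)=\psi_\circ$, and define features in $\R^3\times\R^{d-3}$ by
\[
\varphi(x_0)=(e_1,0),\quad\varphi(x_1)=(e_1/C,0),\quad\varphi(y,a)=(e_2,\psi(y,a)),\quad\varphi(x_+)=(e_3,0),\quad\varphi(x_-)=0,
\]
for $y\in\mathcal Y\cup\{y_\circ\}$. The reward is the third coordinate, and $x_\pm$ are absorbing. From $x_0$, the next state is drawn from $Q$ with probability $p$. From $x_1$, it is drawn from $\bar Q$ with probability $p/C$. From $(y,a)$, it is $x_+$ with probability $(1+\ip{\psi(y,a)}{\vartheta})/2$. All remaining probability goes to $x_-$. Thus
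\begin{equation}\label{eq:score}
\rho(\pi)=\frac p8\bigl(1+\mathrm{sc}(\pi)\bigr),\qquad\text{where }\mathrm{sc}(\pi)=\E_{y\sim Q,\,a\sim\pi}\ip{\psi(y,a)}{\vartheta}.
\end{equation}
The function $Pv_w$ agrees with $\Phi u$ for $u=(p\ip{Q}{v_w},\,w_3/2,\,w_3,\,w_3\vartheta/2)$ everywhere except at $x_1$. The inherent Bellman error is therefore at most
\begin{equation}\label{eq:lbibe}
\frac{p}{2C}\sup_{\|\Phi w\|_\infty\le2}|\ip{Q-\bar Q}{v_w}|.
\end{equation}

The dataset has $n/3$ transitions from each of $x_1$, $y_\circ$ and $x_+$. Its law is the same in all instances. So if the instance is drawn uniformly, $\wh\pi$ is independent of it, and it suffices to bound the average error from below. Moreover,
$\lambda^{\pi^*}=\frac C2\varphi(x_1)+\frac p4\varphi(y_\circ)+\rho(\pi^*)\varphi(x_+)$ with $\rho(\pi^*)\le1/4$. Lemma~\ref{lem:proj} gives $\nl{\lambda^{\pi^*}}^2\le3(C^2/4+1/8)\le C^2$.

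In both families below, $\Phi$ has full rank. None of the conclusions depends on the basis of $\R^d$, so by John's theorem we may finally arrange that $R=1$ and $B=\sqrt d$.

\subsection{Optimal comparators: the case $\Gamma\le dC\eps$}
Let $k=d-3\ge d/2$, and let $\mathcal Y$ consist of the subsets of $[k]$ with one or two elements. Actions are subsets $a\subseteq[k]$. Let $\psi(y,a)$ be the indicator vector of $a$ if $a\cap y\ne\emptyset$, and of $a\cup y$ otherwise. In instance $j\in[k]$, we take $\vartheta=-e_j$, and $Q$ is the law of $\{j,I\}$ for $I$ uniform on $[k]$.

The policy $\pi^*$ plays $\{I\}$ in state $\{j,I\}$. It avoids $j$ whenever this is possible, so it is optimal. It has $\psi_\circ=(1/k,\dots,1/k)$ and score $-1/k$ in every instance. For uniform $j$, the conditional law of $j$ given $y$ is uniform on $y$, and every action selects an element of $y$. The average score of $\wh\pi$ is thus at most $-\frac1k-\frac12(1-\frac1k)$. By~\eqref{eq:score}, its average error is at least $p/32$.

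To bound~\eqref{eq:lbibe}, write $w=(w_1,w_2,w_3,z)$ and suppose that $\|\Phi w\|_\infty\le2$. Then $|w_2+\sum_{i\in a}z_i|\le2$ for every nonempty $a$. Using $a=\{1\},\{2\},\{1,2\}$ gives $|w_2|\le6$, and hence $\sum_i(-z_i)_+\le8$. Now
\[
v_w(y)=w_2+\sum_i(z_i)_+-\min_{i\in y}(-z_i)_+.
\]
Only the minimum depends on $y$. In every instance, its mean lies between $0$ and $\frac1k\sum_i(-z_i)_+\le8/k$. So~\eqref{eq:lbibe} is at most $4p/(Ck)$. Taking $p=\min\{1,Ck\eps/4\}$ makes this at most $\eps$, and the error is at least $\min\{1,dC\eps\}/256$.

\subsection{Suboptimal comparators: the case $\Gamma>dC\eps$}
Let $k=d-4\ge d/3$ and $p=\Gamma$. Let $t$ be the smallest even integer with $t\ge\Gamma/(Ck\eps)$, so that $t\le3\Gamma/(Ck\eps)$. Take $\mathcal Y=\{\pm1\}^{k\times t}$, actions $a\in\{\pm1\}^k$, and
\[
\psi(y,a)=\Bigl(a,\ \frac1{kt}\sum_{i,l}a_iy_{il}\Bigr).
\]
In instance $(j,l,s)\in[k]\times[t]\times\{\pm1\}$, the law $Q$ is uniform on $\{y:y_{jl}=s\}$, and $\vartheta=\frac12(-se_j,1)$. For a uniform instance and given $y$, the pair $(j,l)$ is uniform and $s=y_{jl}$. Hence $\ip{\psi(y,a)}{\vartheta}$ has conditional mean zero for every $a$, and $\wh\pi$ has average score zero.

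The policy $\pi^*$ plays $a_i=\operatorname{sign}\sum_{l'\ne l}y_{il'}$. This action has mean zero and is independent of column $l$. So $\psi_\circ=(0,\E|U|/t)$, where $U$ is a sum of $t-1$ independent signs. By H\"older's inequality, $\E|U|\ge(\E U^2)^{3/2}/(\E U^4)^{1/2}\ge\sqrt{t/6}$. The score of $\pi^*$ is therefore $\E|U|/(2t)\ge1/(5\sqrt t)$ in every instance. By~\eqref{eq:score}, $\Delta(\pi^*)\le p/8\le\Gamma$, and the average error of $\wh\pi$ is at least
\[
\frac{\Gamma}{40\sqrt t}\ge\frac{\sqrt{\Gamma dC\eps}}{120}.
\]

Finally, suppose that $\|\Phi w\|_\infty\le2$. Comparing the two constant matrices $y$ under the all-ones action gives $|w_d|\le2$. Changing one entry of $y$ then changes $v_w(y)$ by at most $4/(kt)$. The uniform law $\bar Q$ can be coupled with $Q$ so that the draws agree with probability $1/2$ and otherwise differ in one entry. So~\eqref{eq:lbibe} is at most $p/(Ckt)\le\eps$.\hfill\qed

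\section{Missing proofs of Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}
Call a quantity \emph{polynomial} if it is bounded by a universal polynomial in $n,R,B$. Since a level exists and $\alpha\ge H\sqrt{d/n}$, all of $d$, $H$, $c$, $1/\alpha$, $1/\tau$, $1/\xi$ and $1/s_0$ are polynomial. We first suppose that every estimate has the accuracy requested in Algorithm~\ref{alg}.

\emph{The iterates stay nonsingular.} The function $N$ is $10cR$-Lipschitz in the Euclidean norm. So the estimate $\wh E$ of $\E[\nabla N(W)Z^\top]$ has operator norm at most $10cR+\xi/4\le20cR=\tau/s_0$. The update is $L^+=L+t\tau L^{-\top}-t\wh E$. The singular values of $L+t\tau L^{-\top}$ are $s+t\tau/s$, where $s$ ranges over those of $L$. If $t\le s_0^2/\tau$, this expression is increasing for $s\ge s_0$. Thus $s_{\min}(L)\ge s_0$ implies $s_{\min}(L^+)\ge s_0+t\tau/s_0-t\tau/s_0=s_0$. The same argument applies to shorter steps, so the bound holds on the whole segment from $L$ to $L^+$.

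\emph{Smoothness.} Let $f$ be $K$-Lipschitz, and let $p_{m,L}$ be the density of $W$. The gradient of $\E f(W)$ in $(m,L)$ is $\int\nabla f(w)\,(1,z^\top)\,p_{m,L}(w)\,dw$, where $z=L^{-1}(w-m)$. A further derivative acts only on $z$ and on the density. It produces entries of $L^{-1}$ multiplied by polynomials in $z$ of degree at most three. Hence the Hessian of $\E f(W)$ has norm at most $K\,\mathrm{poly}(d)/s_0$ when $s_{\min}(L)\ge s_0$. We apply this to $(1-\gamma)v_w(x_0)+h(w)$ and to the coordinates of $b$, which is $2R$-Lipschitz by Lemma~\ref{lem:proj}. As a function of $\E b(W)$, the maximum in~\eqref{eq:G} has a gradient that is bounded by $c$ and is $(c/\alpha)$-Lipschitz. The Hessian of $\log|\det L|$ has norm at most $s_0^{-2}$. Altogether, $\nabla F_c$ is Lipschitz along every step with a polynomial constant $K_1$. We take $t=\min\{1/K_1,\,s_0^2\}$, which is at most $s_0^2/\tau$ because $\tau\le1$.

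\emph{Termination.} A step is taken only if $\|\wh g\|_2>3\xi/4$, and then $\|\wh g-\nabla F_c\|_2\le\|\wh g\|_2/3$. It decreases $F_c$ by at least $(\frac23t-\frac12K_1t^2)\|\wh g\|_2^2\ge t\xi^2/11$. The initial value of $F_c$ is polynomial. Taking $\lambda=0$ in~\eqref{eq:G} gives $G_c\ge\E\nc W-16cH$, and Lemma~\ref{lem:gauss} gives $\|L\|_{\rm op}\le2BH\,\E\nc W$. As $d\tau\le1$,
\[
F_c\ge\frac{\|L\|_{\rm op}}{2BH}-\bigl(\log\|L\|_{\rm op}\bigr)_+-16cH\ge-\log(2BH)-16cH.
\]
So the loop ends after a polynomial number of steps, and then $\|\nabla F_c\|_2\le\xi$.

\emph{Estimation.} Each step has polynomial length, so all iterates have polynomial norm. In each iteration, we estimate $\E b(W)$, compute the resulting approximation of $\Lambda_n^{-1/2}\wh\lambda$, and estimate the expectations in~\eqref{eq:grad} from fresh draws. The value $G_c$ is estimated in the same way. An error in $\E b(W)$ is amplified by a polynomial factor at most, and all integrands have polynomial variance. Coordinatewise median-of-means estimates with $\mathrm{poly}(n,R,B)\log(2/\delta)$ draws therefore achieve the requested accuracy in all iterations and levels, with probability at least $1-\delta/2$. One draw costs $O(nAd+d^2)$ operations, plus two oracle calls under oracle access.\hfill\qed

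\subsection{Proof of Lemma~\ref{lem:euler}}
The function $N-h$ is positively homogeneous, and $\ip{\nabla h(w)}{w}=M\nc w\ind{\nc w>2}$ almost everywhere. Hence $\ip{\nabla N(w)}{w}=N(w)+2M\ind{\nc w>2}$ almost everywhere. Taking the inner product of~\eqref{eq:grad} with $(m,L)$ gives
\[
\E N(W)+2Mp=d\tau+\ip{\nabla F_c}{(m,L)}.
\]
By Lemma~\ref{lem:gauss}, $\|(m,L)\|_2=(\E\|W\|_2^2)^{1/2}\le2BH\,\E\nc W$. Therefore
\begin{equation}\label{eq:euler}
\E N(W)+2Mp\le c\alpha+2\alpha\,\E\nc W.
\end{equation}
On the other hand, $N(w)\ge-2cH\nc w+8cH(\nc w-2)=cH(6\nc w-16)$. Since $cH\ge1$ and $c\alpha\le1/6$, we get $6\E\nc W-16\le(1+2\E\nc W)/6$. So $\E\nc W\le3$, and $\E\nc W^2\le36$ by Lemma~\ref{lem:gauss}. The right-hand side of~\eqref{eq:euler} is now at most $7c\alpha$. The last claim follows from $G_c\le\ip{\wh\mu}{r}+\E N(W)$.\hfill\qed

\subsection{Proof of Lemma~\ref{lem:conc}}
By Lemma~\ref{lem:proj}, $S(v)\le2\|v\|_\infty$. Every subset of the Euclidean ball of radius $BH$ contains an $H/(Rn)$-net of itself with at most $(3RBn)^d$ points.

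\emph{Part (i).} By homogeneity, it suffices to consider $\nc w\le1$. Fix a number $t\ge H$. The map $w\mapsto\clip_tv_w$ is $R$-Lipschitz into the supremum norm. Applying Lemma~\ref{lem:sn} on a net shows that, with probability at least $1-\delta/8$,
\begin{equation}\label{eq:clip}
S(\clip_tv_w)=O\bigl(t\sqrt{d\ell/n}\bigr)\qquad\text{whenever }\|w\|_2\le BH.
\end{equation}
For $t=\kappa H$, clipping has no effect on $v_w$. This proves (i) if $\kappa\le2$ or $d\le\log2A$.

In the remaining case, $\kappa=RB>2$. We use~\eqref{eq:clip} with $t=2H$ and bound the excess $f_w=v_w-\clip_{2H}v_w$ separately. Define
\[
\bar v_u(x)=\max_a|\ip{\varphi(x,a)}{u}|,\qquad T_t(u)=\sum_iP\bigl(\{x:\bar v_u(x)>t\}\,\big|\,X_i,A_i\bigr).
\]
Let $t_j=2^jH$ for $1\le j\le J=\lfloor\log_2\kappa\rfloor$. We have $f_w(X_i')=0$ for all $i$, and $f_w^2\le\sum_j4t_j^2\ind{\bar v_w>t_j}$. Lemma~\ref{lem:proj} and Jensen's inequality give
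\begin{equation}\label{eq:excess}
S(f_w)^2\le\frac1n\sum_i(Pf_w^2)(X_i,A_i)\le\frac4n\sum_{j=1}^Jt_j^2\,T_{t_j}(w).
\end{equation}
Fix $t=t_j$, and let $U(u)=e^{T_t(u)}\prod_i\ind{\bar v_u(X_i')\le t}$. Because $e^x(1-x)\le1$, successive conditioning shows that $U(u)$ has mean at most one for each fixed $u$. Let $\zeta\sim\mathcal N(0,s^2I)$ be independent of the data, with $s^2=t^2/(8R^2\log(4nA))$. By Markov's inequality, $\E_\zeta U(\zeta)\le8J/\delta$ with probability at least $1-\delta/(8J)$.

Fix such a dataset and any $w$ with $\nc w\le1$. The set $\mathcal E=\{z:\bar v_z(X_i')\le t/2\text{ for all }i\}$ is symmetric, and $\PP(\zeta\in\mathcal E)\ge1/2$ by a union bound. For $z\in\mathcal E$, we have $\bar v_{w+z}(X_i')\le H+t/2\le t$. Convexity of $u\mapsto\bar v_u(x)$ gives $T_t(w+z)+T_t(w-z)\ge T_t(w)$. Shifting the Gaussian and applying Jensen's inequality conditionally on $\mathcal E$, we get
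\[
\E_\zeta U(\zeta)=\E_\zeta\Bigl[U(w+\zeta)\,e^{-\ip{w}{\zeta}/s^2-\|w\|_2^2/(2s^2)}\Bigr]\ge\frac12\exp\Bigl(\frac{T_t(w)}{2}-\frac{B^2H^2}{2s^2}\Bigr).
\]
Thus $t^2T_t(w)\le8\kappa^2H^2\log(4nA)+2t^2\log(16J/\delta)$. Since $t_j\le\kappa H$ and $J=O(\ell)$, \eqref{eq:excess} yields $S(f_w)=O(\kappa H\ell\sqrt{\log(2A)/n})$. This proves (i) with failure probability at most $\delta/4$.

\emph{Part (ii).} Let $\delta'=\frac{\delta}{4n}\bigl(s_0/(6BHn)\bigr)^d$. Since $s_0\ge1/(20R\sqrt{dn})$, we have $\log(1/\delta')=O(d\ell)$. For fixed $w$, the map $\theta\mapsto v_{\theta,w}$ is $R$-Lipschitz and is bounded by $H$ on $\Theta$. Lemma~\ref{lem:sn} on a net of $\Theta$ shows that $Y(w)>\sigma_n/2$ has probability at most $\delta'$, once $K_0$ is large enough.

Let $\mathcal Q=[-3BHn,3BHn]^d$. By Fubini's theorem and Markov's inequality, the set $\{w\in\mathcal Q:Y(w)>\sigma_n/2\}$ has volume at most $s_0^d/n$ with probability at least $1-\delta/4$. On this event, take any $(m,L)$ as in the statement. The density of $W$ is at most $s_0^{-d}$, so $W$ falls in that set with probability at most $1/n$. Also $\E\|W\|_2\le3BH$, so $\PP(W\notin\mathcal Q)\le1/n$. As $Y\le2H$ everywhere, $\E Y(W)\le\sigma_n/2+4H/n\le\sigma_n$.\hfill\qed

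\subsection{Proof of Lemma~\ref{lem:comp}}
Write $\mu^*=\mu^{\pi^*}$, $\lambda^*=\lambda^{\pi^*}$ and $f_w=r+\gamma Pv_w-\Phi w$. The flow equation and the definition of $v_w$ give
\[
(1-\gamma)v_w(x_0)+\ip{\mu^*}{f_w}=\rho(\pi^*)+\ip{\nu[\mu^*]}{v_w}-\ip{\pi^*\circ\nu[\mu^*]}{\Phi w}\ge\rho(\pi^*).
\]
Combining this with~\eqref{eq:noise} and Lemma~\ref{lem:conc}(i), we obtain
\[
\wh f(\lambda^*;w)\ge\rho(\pi^*)-\ip{\mu^*-\wh\mu_{\lambda^*}}{f_w}-c\alpha\nc w.
\]
There is a vector $u$ with
\[
\|r+\gamma Pv_w-\Phi u\|_\infty\le\eps(1+2\kappa\nc w),\qquad\|u\|_2\le2B(1+\kappa H\nc w).
\]
In case (a), take a best approximation, which satisfies $\|\Phi u\|_\infty\le2\|r+\gamma Pv_w\|_\infty$, and use~\eqref{eq:ibe}. In case (b), take $u=\omega+\gamma\Psi v_w$. Next, $\Phi^\top(\mu^*-\wh\mu_{\lambda^*})=\beta\Lambda_n^{-1}\lambda^*$ has Euclidean norm at most $c\sqrt\beta$, and $\|\mu^*-\wh\mu_{\lambda^*}\|_1\le2c$. Since $\|u-w\|_2\le\kappa BH(2+3\nc w)$, we get
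\[
\ip{\mu^*-\wh\mu_{\lambda^*}}{f_w}\le c\sqrt\beta\,\|u-w\|_2+2c\eps(1+2\kappa\nc w)\le c\alpha(4+7\nc w).
\]
Now take $\lambda=\lambda^*$ in~\eqref{eq:G}. Using $h\ge0$ and $\E\nc W\le3$ gives $G_c\ge\rho(\pi^*)-28c\alpha-c\alpha/2$.\hfill\qed

\subsection{Proof of Lemma~\ref{lem:tilt}}
If $G_c\le7c\alpha$, we may take $\wt\pi=\pi_{m,L}$. Otherwise, Lemma~\ref{lem:euler} gives $2Mp\le\ip{\wh\mu}{r}\le c$. Set $D=2Mp+6c\alpha$, so that
\begin{equation}\label{eq:D}
1+D\le3c,\qquad\ip{\wh\mu}{r}-D\ge G_c-13c\alpha.
\end{equation}
Consider the compact convex set of signed measures
\[
\mathcal M=\{\mu\in\R^{\mathcal X\times\mathcal A}:\Phi^\top\mu=\Phi^\top\wh\mu,\ \|\mu\|_1\le3c\},
\]
which contains $\wh\mu$. We attach a tilt to each $\mu\in\mathcal M$, and then find a $\mu$ that is close to the occupancy measure of its own tilt.

\emph{Step 1: choosing the tilt.} Fix $\mu\in\mathcal M$, and let $\iota(w)=\gamma\ip{\mu-\wh\mu}{Pv_w}$. The measure $\mu-\wh\mu$ annihilates the columns of $\Phi$, so~\eqref{eq:ibe} gives $|\iota(w)|\le8c\kappa\eps\nc w$. By Lemma~\ref{lem:euler}, $(\E\,\iota(W)^2)^{1/2}\le\bar\eps:=48c\kappa\eps$. Define
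\[
\mathsf a=\E[\iota(W)Z],\qquad\mathsf A=\E[\iota(W)(ZZ^\top-I)].
\]
For a unit vector $z$, we have $\E\ip{z}{Z}^2=1$ and $\E(\ip{z}{Z}^2-1)^2=2$. The matrix $\mathsf A$ is symmetric, so Cauchy--Schwarz gives $\|\mathsf a\|_2\le\bar\eps$ and $\|\mathsf A\|_{\rm op}\le\sqrt2\,\bar\eps$. The choice of $\alpha$ ensures that
\[
\frac{2\bar\eps}{\tau}=\frac{96\kappa d\eps}{\alpha}\le\frac{\chi}{\sqrt{2\log n}}\le\frac17.
\]
In particular, $\|\mathsf A\|_{\rm op}\le\tau/2$. So $u=-(\tau I+\mathsf A)^{-1}\mathsf a$ is well defined, depends continuously on $\mu$, and satisfies $\|u\|_2\le\chi/\sqrt{2\log n}$. Put
\[
\psi=1+\clip_\chi\ip{u}{Z},\qquad\wt\pi_\mu(a|x)=\E\bigl[\psi\,\ind{\pi_W(x)=a}\bigr].
\]
By symmetry, $\E\psi=1$. Hence $\wt\pi_\mu$ is a policy and a tilt of $\pi_{m,L}$, and it is continuous in $\mu$.

\emph{Step 2: the tilt cancels the Bellman error.} We claim that
\begin{equation}\label{eq:flow}
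\bigl|\ip{\wt\pi_\mu\circ\nu[\mu]-\wh\mu}{\Phi\theta}\bigr|\le D\qquad\text{for all }\theta\in\Theta.
\end{equation}
Gaussian integration by parts for the Lipschitz function $z\mapsto\iota(m+Lz)$ gives $\E\nabla\iota(W)=L^{-\top}\mathsf a$ and $\E[\nabla\iota(W)Z^\top]=L^{-\top}\mathsf A$. Together with~\eqref{eq:grad}, this yields
\begin{equation}\label{eq:cancel}
\E\bigl[(1+\ip{u}{Z})\nabla(N+\iota)(W)\bigr]=\nabla_mF_c+(\nabla_LF_c)u+L^{-\top}(\tau u+\mathsf a+\mathsf Au).
\end{equation}
The last term is zero by the choice of $u$, and the rest has norm at most $2\xi$.

Fix $\theta\in\Theta$, and let $J(w)=\ip{\theta}{\nabla(N+\iota)(w)}$. Since $\nc\theta\le1$ and $\|v_{\theta,w}\|_\infty\le H$, we have $|J|\le10cH+4cH$. The Gaussian tail gives, trivially so if $u=0$,
\[
\E\bigl|\psi-1-\ip{u}{Z}\bigr|\le\|u\|_2\,e^{-\chi^2/(2\|u\|_2^2)}\le\frac1{7n}.
\]
By~\eqref{eq:cancel}, $|\E[\psi J(W)]|\le2\xi BH+2cH/n\le4c\alpha$. On the other hand, $\iota(w)=\ip{\nu[\mu]-\nu[\wh\mu]}{v_w}$, so expanding $J$ gives
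\[
\E[\psi J(W)]=\ip{\wt\pi_\mu\circ\nu[\mu]-\wh\mu}{\Phi\theta}+\E\bigl[\psi\ip{\wh\nu-\nu[\wh\mu]}{v_{\theta,W}}\bigr]+\E\bigl[\psi\ip{\theta}{\nabla h(W)}\bigr].
\]
We have $0\le\psi\le2$. By~\eqref{eq:noise} and Lemma~\ref{lem:conc}(ii), the second term is at most $2c\,\E Y(W)\le2c\alpha$ in absolute value. The third is at most $2Mp$ in absolute value. This proves~\eqref{eq:flow}.

\emph{Step 3: conclusion in case (a).} Here $\Phi$ has full rank and $\Theta=\{\theta:\|\Phi\theta\|_\infty\le H\}$. For every $z\in\R^d$, linear programming duality gives
$\min\{\|\mu'\|_1:\Phi^\top\mu'=z\}=\frac1H\max_{\theta\in\Theta}\ip{z}{\theta}$.
Applying this with $z=\Phi^\top(\wh\mu-\wt\pi_\mu\circ\nu[\mu])$ and using~\eqref{eq:flow}, we see that the convex set
\[
\mathcal T(\mu)=\bigl\{\mu':\Phi^\top\mu'=\Phi^\top\wh\mu,\ \|\mu'-\wt\pi_\mu\circ\nu[\mu]\|_1\le(1-\gamma)D\bigr\}
\]
is nonempty. By~\eqref{eq:D}, its elements satisfy $\|\mu'\|_1\le(1-\gamma)(1+D)+3\gamma c\le3c$, so $\mathcal T(\mu)\subseteq\mathcal M$. The graph of $\mathcal T$ is closed, because $\wt\pi_\mu$ is continuous in $\mu$. Kakutani's fixed-point theorem now provides $\mu\in\mathcal M$ with $\mu\in\mathcal T(\mu)$.

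Let $\wt\pi=\wt\pi_\mu$. Subtracting the flow equation of $\wt\pi$ gives $\|\mu-\mu^{\wt\pi}\|_1\le(1-\gamma)D+\gamma\|\mu-\mu^{\wt\pi}\|_1$, that is, $\|\mu-\mu^{\wt\pi}\|_1\le D$. Using $\dist(r)\le\eps$ and~\eqref{eq:D}, we conclude that
\[
\rho(\wt\pi)\ge\ip{\mu}{r}-D\ge\ip{\wh\mu}{r}-4c\eps-D\ge G_c-14c\alpha.
\]

\emph{Step 4: conclusion in case (b).} Take $\mu=\wh\mu$, so that $u=0$ and $\wt\pi_\mu$ equals $\pi=\pi_{m,L}$. The vector $\theta=\omega+\gamma\Psi v^\pi$ satisfies $\Phi\theta=q^\pi$ and $\|\theta\|_2\le B(1+\gamma H)=BH$, so $\theta\in\Theta$. By the Bellman equation, $\ip{\pi\circ\nu[\wh\mu]-\wh\mu}{q^\pi}=\rho(\pi)-\ip{\wh\mu}{r}$. The claim follows from~\eqref{eq:flow} and~\eqref{eq:D}.\hfill\qed

\subsection{Proof of Lemma~\ref{lem:transfer}}
Let $v^{\rm opt}$ and $q^{\rm opt}$ be the optimal value functions, and let $K=\lceil H\log n\rceil\le2H\log n$. For a trajectory $(x_k,a_k)_{k\ge0}$, define
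\[
U=(1-\gamma)\sum_{k<K}\gamma^k\bigl(v^{\rm opt}(x_k)-q^{\rm opt}(x_k,a_k)\bigr)\in[0,H].
\]
Write $\E_{\pi'}$ for the expectation over trajectories of a policy $\pi'$. Telescoping, as in the performance difference lemma of \citet{kakade2002}, gives
$\Delta(\pi')=\E_{\pi'}U+(1-\gamma)\gamma^K\E_{\pi'}[v^{\rm opt}(x_K)-v^{\pi'}(x_K)]$.
Hence $\E_{\pi'}U\le\Delta(\pi')\le\E_{\pi'}U+1/n$.

Under $\pi$, the variables $z_k=\wt\pi(a_k|x_k)/\pi(a_k|x_k)-1$ are martingale differences bounded by $\chi\le1/6$. The likelihood ratio of the first $K$ steps is $\mathcal L=\prod_{k<K}(1+z_k)$. We have $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. By the Azuma--Hoeffding inequality, with probability at least $1-1/n$,
\[
\log\mathcal L\ge-\chi\sqrt{2K\log n}-K\chi^2\ge-\frac\eta3-\frac\eta{18}\ge-\frac\eta2.
\]
Since $0\le U\le H$, it follows that
$\E_\pi U\le e^{\eta/2}\E_\pi[\mathcal LU]+H/n=e^{\eta/2}\E_{\wt\pi}U+H/n$.
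Finally, $e^{\eta/2}\le1+\eta$ for $\eta\le1$.\hfill\qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:proj}
For all $z_1,\dots,z_n\in\R$ and $\lambda\in\R^d$,
\[
\Bigl\|\frac1n\sum_iz_i\varphi_i\Bigr\|_{\Lambda_n^{-1}}^2\le\frac1n\sum_iz_i^2,\qquad\frac1n\sum_i|\ip{\varphi_i}{\Lambda_n^{-1}\lambda}|\le\nl\lambda.
\]
\end{lemma}
\begin{proof}
For every $u$, Cauchy--Schwarz gives $\frac1n\sum_i|z_i\ip{\varphi_i}{u}|\le(\frac1n\sum_iz_i^2)^{1/2}\|u\|_{\Lambda_n}$. For the first claim, maximize over $\|u\|_{\Lambda_n}\le1$. For the second, take $z_i=1$ and $u=\Lambda_n^{-1}\lambda$.
\end{proof}

\begin{lemma}\label{lem:sn}
For fixed $v:\mathcal X\to\R$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$,
\[
S(v)\le\|v\|_\infty\sqrt{\frac{d\log(1+R^2/\beta)+2\log(1/\delta')}{n}}.
\]
\end{lemma}
\begin{proof}
Let $\varphi_i$ be predictable, and let $z_i$ be conditionally centered and $s$-subgaussian. Theorem~1 of \citet{abbasi2011} states that, with probability at least $1-\delta'$,
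\[
\Bigl\|\sum_iz_i\varphi_i\Bigr\|^2_{(n\Lambda_n)^{-1}}\le s^2\bigl(\log\det(\Lambda_n/\beta)+2\log(1/\delta')\bigr).
\]
By Hoeffding's lemma, this applies to $z_i=v(X_i')-(Pv)(X_i,A_i)$ with $s=\|v\|_\infty$. The left-hand side then equals $nS(v)^2$, and $\Lambda_n\preceq(\beta+R^2)I$.
\end{proof}

\begin{lemma}\label{lem:gauss}
For every norm on $\R^d$ and $W=m+LZ$, we have $\E\|W\|^2\le4(\E\|W\|)^2$.
\end{lemma}
\begin{proof}
The map $z\mapsto\|m+Lz\|$ is $s$-Lipschitz for $s=\max_{\|z\|_2\le1}\|Lz\|$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\|W\|\le s^2$. Choose $y$ of dual norm one with $\|L^\top y\|_2=s$. Then $\E\|W\|\ge\E|\ip{y}{W}|\ge s\sqrt{2/\pi}$. Hence $\E\|W\|^2\le(1+\pi/2)(\E\|W\|)^2$.
\end{proof}

\end{document}
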